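# The Price of Centrality for Infinite-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Centrality regions for random objects should be small, and they should separate typical from atypical elements. For Euclidean data, highest density regions do both. We prove that these aims are incompatible in standard models for functional and distributional data. Regions with coverage $p$ whose covering numbers are within a constant factor of the minimum become *blind* as the resolution increases: they contain a fraction $p$ of every event of positive probability, however extreme. This applies to every method of constructing regions, and it follows from a dichotomy in general metric spaces between blindness and the existence of a volume. For laws dominated by a Gaussian measure, in an arbitrary norm and under a doubling condition, we find the exact order of the excess size needed to avoid blindness. For Brownian motion at resolution $\varepsilon$ it is a factor $\exp\{\Theta(1/\varepsilon)\}$. We also show that C-score regions become blind under the same tuning that makes C-scores recover the density ordering of Euclidean data.

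## 1 Introduction

Curves, distributions and other random objects often have to be classified as typical or atypical without a parametric model. In $\mathbb R^d$ there is an accepted target for this task. Among all regions with given coverage, one takes the region of least volume, which is a level set of the density [Polonik, 1997, Lei et al., 2013]. Making the region small is what forces it to exclude the atypical points.

Zhou et al. [2026] pursue this program in metric spaces with centrality scores (C-scores), which are built from distance profiles [Dubey et al., 2024]. They evaluate regions by coverage and size. They prove that Euclidean C-scores recover the density ordering when a tuning parameter $\tau$ diverges, and they offer this as a rationale for general spaces. They also note that the volume of a region may be undefined there. This leaves two questions. Once volume is replaced by a notion of size that always exists, are the smallest regions central? And what do localized C-scores measure when there is no density?

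We answer both questions for broad classes of random objects.

1. For a homogeneous law in a Polish space, either an invariant volume exists, or nearly smallest regions are asymptotically independent of every event (Theorem 1). The second case includes every law dominated by an infinite-dimensional Gaussian measure.
2. Without any symmetry assumption, reweighting the law cannot reverse the ordering given by limits of smallest regions, unless some part of the law has a density with respect to a Hausdorff measure (Theorem 2).
3. For Gaussian-dominated laws in any norm, under a doubling condition, avoiding blindness increases the logarithmic size by the order of the square root of the effective dimension. The upper and lower bounds match (Theorem 3).
4. In these models, under a continuity condition, C-score regions with $\tau\to\infty$ have asymptotic power equal to their level against every absolutely continuous alternative (Theorem 4).

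Earlier work has sought substitutes for the missing density. Delaigle and Hall [2010] show that a density generally does not exist for random functions, and they define a surrogate from principal component scores; see also Bongiorno and Goia [2017]. Lei et al. [2015] use projections and pseudo-densities for conformal prediction. Qiu et al. [2026] analyze a local radius score under a power-law expansion of small-ball probabilities. These results concern particular scores, whereas Theorems 1–3 constrain all regions.

Covering a set of prescribed probability is also a problem in source coding [Posner et al., 1967]. For Gaussian measures in general norms, first-order rates are known [Dereich et al., 2003, Dereich and Lifshits, 2005]. Second-order terms are known for sources such as memoryless ones with additive distortion [Kostina and Verdú, 2012]. For a memoryless source, blindness of the most probable strings is an instance of the mixing central limit theorem of Rényi [1958]. To our knowledge, Theorem 3 is the first result to give the order of the second-order term in general norms.

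Section 2 introduces the models. Sections 3 and 4 state the results on smallest regions and on C-scores, and Section 5 illustrates them. All proofs are in the Appendix.

## 2 Random objects without a volume

Let $P$ be a Borel probability measure on a complete separable metric space $(\mathcal M,d)$. Regions and events are Borel sets. The distance profile at $x$ is $F_x(t)=P\{y:d(x,y)\le t\}$.

Any reasonable volume gives equal mass to congruent sets. A *move* is a distance-preserving bijection $g$ between Borel sets such that $g$ and $g^{-1}$ preserve $P$-null sets. Its *Jacobian* $J_g$ is defined on its domain by $P(gD)=\int_DJ_g\,\mathrm dP$. Moves are closed under restriction, inversion and composition. A move is *in* $B$ if its domain and range lie in $B$, and it is *nontrivial* if its domain has positive probability.

A *volume* on $B$ is a $\sigma$-finite measure on $B$ that has the same null sets as $P|_B$ and is preserved by every move in $B$. We call $P$ *volume-free* if no set of positive probability carries a volume. In ergodic theory this is the type III case. We call $P$ *homogeneous* if, whenever $P(A),P(B)>0$, some nontrivial move takes a subset of $A$ into $B$. A law with a density on $\mathbb R^d$ or on a sphere is homogeneous and has a volume.

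**Proposition 1.** *$P$ is volume-free if and only if, for every $B$ with $P(B)>0$ and every $\eta>0$, there is a nontrivial move in $B$ with $J_g\le\eta$.*

For C-scores we need distance profiles to reflect Jacobians. A move is *regular* if

$$\lim_{t\downarrow0}F_{gx}(t)/F_x(t)=J_g(x)\quad\text{for almost every }x\text{ in its domain}.\tag{1}$$

We call $P$ *regularly volume-free* if both homogeneity and the criterion of Proposition 1 hold with regular moves.

**Proposition 2.** *Let $\gamma$ be the law of an almost surely convergent series $\sum_{j\ge1}\xi_je_j$ in a separable Banach space. Assume that there are continuous linear functionals with $e_i^*(e_j)=\delta_{ij}$, and that the $\xi_j$ are i.i.d. with a density $f$ that is not almost everywhere constant on $\{f>0\}$. Then every $P\ll\gamma$ is homogeneous and volume-free. If $f$ is continuous almost everywhere and $\mathrm dP/\mathrm d\gamma$ is continuous $\gamma$-almost everywhere, then $P$ is regularly volume-free.*

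**Example 1** (Functional data)**.** *Every centered Gaussian measure with infinite-dimensional support has this form [Bogachev, 1998]. So does a Karhunen–Loève expansion with i.i.d. standardized scores having a nonuniform density.*

**Example 2** (Diffusions)**.** *If $b$ is bounded, the solution of $\mathrm dX_t=b(X_t)\mathrm dt+\mathrm dW_t$, $X_0=0$, has a law equivalent to Wiener measure on $C[0,1]$. Its Girsanov density is continuous when $b$ is continuously differentiable.*

**Example 3** (Probability distributions)**.** *Let the $\xi_j$ be i.i.d. with a continuous nonconstant density on $[-1,1]$, and let $a_j>0$ satisfy $\sum_j\pi ja_j\le1$. Then $u\mapsto u+\sum_ja_j\xi_j\sin(\pi ju)$ is a random quantile function. The 2-Wasserstein distance is the $L^2$ distance between quantile functions, so Proposition 2 applies.*

## 3 Smallest regions for random objects

Let $N_\varepsilon(C)$ be the least number of sets of diameter at most $\varepsilon$ that cover $C$. For $p\in(0,1)$ put

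$$N_\varepsilon(P,p)=\min\{N_\varepsilon(C):P(C)\ge p\}.$$

This number is always finite. In $\mathbb R^d$, the covering number of a set with a smooth boundary is asymptotically proportional to its volume.

Our first result does not depend on this choice of size. A *size* is a sequence of monotone, finitely subadditive set functions $S_k$ with values in $[0,\infty]$ such that:

- $S_k(gD)=S_k(D)$ for every move $g$ with domain $D$;
- for any disjoint compact sets $K_1,\dots,K_L$ and all large $k$, $\sum_lS_k(C\cap K_l)\le S_k(C)$ for every $C$;
- $S_k^*(p):=\inf\{S_k(C):P(C)\ge p\}$ lies in $(0,\infty)$.

Covering and packing numbers at resolutions $\varepsilon_k\to0$ are sizes. So is a volume on $\mathcal M$.

A sequence of regions $C_k$ is *small* at level $p$ if $\liminf P(C_k)\ge p$ and $S_k(C_k)=O\{S_k^*(p)\}$. It is *blind* at level $p$ if

$$Q(C_k)\to p\quad\text{for every probability measure }Q\ll P.\tag{2}$$

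This is mixing in the sense of Rényi [1958]. It says that $P(C_k\mid A)\to p$ for every event $A$ of positive probability. As outlier tests, blind regions perform like a coin toss against every such $Q$.

**Theorem 1.** *Let $P$ be homogeneous and $p\in(0,1)$. The following are equivalent.*

*(i) $P$ is volume-free.*

*(ii) For every size, every small sequence of regions at level $p$ is blind at level $p$.*

The substantive implication is from (i) to (ii); the converse uses the volume itself as the size. The proof adapts the link between compressibility and invariant measures found by Hopf [1932]. Since the theorem covers all sequences, it also covers data-driven regions. If $P(\hat C_k)\ge p-o_{\mathbb P}(1)$ and $S_k(\hat C_k)=O_{\mathbb P}\{S_k^*(p)\}$, then (2) holds in probability.

A general metric space may have few moves. The next theorem needs none. For a nondecreasing $h:[0,\infty)\to[0,\infty)$, let $\mathcal H^h$ be the Hausdorff measure with gauge $h$. We say that $P$ has a *Hausdorff density on $A$* if $P(A)>0$ and, for some $h$, $\mathcal H^h(A)<\infty$ and $P|_A\ll\mathcal H^h$.

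**Theorem 2.** *Suppose that $P$ has a Hausdorff density on no set, and let $\varepsilon_k\to0$. For $i=1,2$, let $P_i$ be a probability measure equivalent to $P$, let $p_i\in(0,1)$, and suppose that*

$$P_i(C_{i,k})\ge p_i,\qquad N_{\varepsilon_k}(C_{i,k})\le\{1+o(1)\}N_{\varepsilon_k}(P_i,p_i),\qquad P(C_{i,k}\triangle C_i)\to0.$$

*Then $C_1\subset C_2$ or $C_2\subset C_1$, up to a null set.*

Suppose that one limit region includes an event $A$ and excludes an event $B$, both of positive probability. By Theorem 2, no reweighting produces a limit region that includes $B$ and excludes $A$, even if it moves almost all the mass to $B$. Highest density regions, in contrast, can always be reversed in this way.

We next ask how much larger a region must be to escape blindness. Let $\gamma$ be a centered Gaussian measure with full support on an infinite-dimensional separable Banach space $(E,\|\cdot\|)$. Let $(H,|\cdot|_H)$ be its Cameron–Martin space, and define

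$$I_r(x)=\inf\{|v|_H:v\in H,\ \|x-v\|\le r\},\qquad\lambda(r)=\text{the smallest median of }I_r\text{ under }\gamma.$$

The quantity $\lambda(r)^2$ is an effective dimension at resolution $r$, and it diverges as $r\downarrow0$. We assume the doubling condition

$$\lambda(r)\le K\lambda(2r)\quad\text{for some }K\ge1\text{ and all small }r.\tag{3}$$

Write $\varphi(r)=-\log\gamma\{\|x\|\le r\}$. The symbol $\asymp$ means that the ratio stays between positive constants as the resolution tends to zero.

**Theorem 3.** *Assume (3). For every probability measure $P\ll\gamma$ and all $0<p<p'<1$,*

$$\log N_\varepsilon(P,p')-\log N_\varepsilon(P,p)\asymp\lambda(\varepsilon).\tag{4}$$

*Moreover, the following hold.*

*(a) If $\varepsilon_k\to0$, $\liminf P(C_k)\ge p$ and $\log N_{\varepsilon_k}(C_k)\le\log N_{\varepsilon_k}(P,p)+o\{\lambda(\varepsilon_k)\}$, then $C_k$ is blind at level $p$.*

*(b) Every $A$ with $p<P(A)<1$ contains regions $C_\varepsilon$ with $P(C_\varepsilon)\ge p$ and $\log N_\varepsilon(C_\varepsilon)\le\log N_\varepsilon(P,p)+O\{\lambda(\varepsilon)\}$.*

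*(c) If $\varphi(\varepsilon)\asymp\varepsilon^{-a}$ for some $a>0$, then (3) holds automatically, $\lambda(\varepsilon)\asymp\varepsilon^{-a/2}$, and $\log N_\varepsilon(P,p)\asymp\varepsilon^{-a}$.*

Thus $\lambda(\varepsilon)$ is the price of centrality. With an excess of smaller order, a region detects no absolutely continuous alternative. With an excess of this order, it can exclude any prescribed event of probability less than $1-p$.

The theorem assumes no smoothness or convexity property of the norm. The main step is Lemma 2, which places every typical set of diameter $\varepsilon$ in a distant half-space involving only $O\{\lambda(\varepsilon)^2\}$ fixed coordinates. The usual finite-rank approximation bounds lose a logarithm in general norms [Li and Linde, 1999]. We avoid this loss by allowing a small remainder in $H$.

## 4 Centrality scores with a diverging tuning parameter

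Let $\hat F_x$ be the empirical distance profile of an i.i.d. training sample $X_1,\dots,X_m$. The C-score of Zhou et al. [2026] is a strictly decreasing function of

$$\hat J_\tau(x)=\int_0^1\hat F_x^{-1}(u)e^{-\tau u}\,\mathrm du.$$

Their region is $\hat C_\alpha=\{\hat J_\tau\le\hat q\}$. Here $\hat q$ is the $\lfloor(m'+1)\alpha\rfloor$th largest value of $\hat J_\tau$ in an independent calibration sample of size $m'$. These regions need not be small in the sense of Section 3, so they require a separate argument.

**Theorem 4.** *Let $P$ be regularly volume-free, with $\mathbb E\,d(x_0,X)<\infty$ for some $x_0$. Let $\alpha\in(0,1)$ and $m,m'\to\infty$, and let $\tau=\tau_m\ge0$ be deterministic. If $\tau_m\to\infty$, then*

$$Q(\hat C_\alpha)\xrightarrow{\mathbb P}1-\alpha\quad\text{for every probability measure }Q\ll P.\tag{5}$$

*If $P$ has unbounded support, then (5) holds only if $\tau_m\to\infty$.*

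There is no restriction on the rate of divergence. In particular, the theorem covers the entire regime $\tau_m\to\infty$, $\tau_m/m\to0$, in which Euclidean C-scores recover the density ordering. For the objects in Examples 1–3, under the stated continuity conditions, the same tuning removes all power against absolutely continuous alternatives.

## 5 Illustrations

### 5.1 Brownian paths

For Brownian motion $W$ in the supremum norm or the $L^2$ norm, $\varphi(\varepsilon)\asymp\varepsilon^{-2}$ [Li and Shao, 2001]. A smallest 95% region therefore has covering number $\exp\{\Theta(\varepsilon^{-2})\}$. Consider any 95% regions within a factor $\exp\{o(1/\varepsilon)\}$ of this minimum. In the limit, they contain 95% of the one-in-a-million paths with the largest norm. They miss 5% of the one-in-a-million paths closest to the mean. They accept $W_t+100t$ with probability tending to 0.95. A factor $\exp\{O(1/\varepsilon)\}$ is enough to exclude all the paths with the largest norm.

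### 5.2 Smooth curves and distributions

For Gaussian data in a Hilbert space with eigenvalues of order $j^{-s}$, $s>1$, one has $\varphi(\varepsilon)\asymp\varepsilon^{-2/(s-1)}$ [Li and Shao, 2001]. The price is a factor $\exp\{\Theta(\varepsilon^{-1/(s-1)})\}$. Smoothness lowers this price, but it never removes the obstruction. Theorems 1 and 4 apply however fast the positive eigenvalues decay, and they apply equally to the random distributions of Example 3.

## 6 Limitations

The results are asymptotic. Theorem 4 gives no rate, and it does not contradict good performance at the moderate values of $\tau$ used by Zhou et al. [2026]. It does not cover data-dependent $\tau$. Condition (1) is verified only for densities that are continuous almost everywhere, since Lebesgue differentiation can fail for Gaussian measures [Wang et al., 2026].

Blindness concerns absolutely continuous alternatives. Singular ones, such as a change of volatility, may remain detectable. For laws that are not homogeneous and volume-free, we prove only the weaker conclusion of Theorem 2, under its hypothesis. Theorem 3 identifies the order of the price but not its constant.

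## 7 Concluding remarks

Minimizing size produces central regions in Euclidean space because a volume is available there. In standard infinite-dimensional models, the same criterion produces regions that are asymptotically independent of every event, and so does unlimited localization of C-scores. A centrality region for such data needs a further ingredient, such as a fixed scale or a chosen set of features. For C-scores this favors treating $\tau$ as part of the definition of centrality and keeping it bounded as the sample grows.

## A Proofs for Section 2

*Proof of Proposition 1.* Suppose that $u\,\mathrm dP$ is a volume on $B$. Then $u=(u\circ g)J_g$ almost everywhere for each move in $B$. On a set of positive probability where $c\le u\le2c$, all Jacobians are therefore at least $1/2$.

Conversely, suppose that the criterion fails for $B$ and $\eta$. Then $J_g>\eta$ almost everywhere for every move in $B$. Extend each $J_g$ by $+\infty$ outside its domain, and let $u$ be the essential infimum of this family. It is the infimum of a countable subfamily. Since the identity is a move, $\eta\le u\le1$ on $B$.

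For moves $g,h$ in $B$, the chain rule gives $u\le(J_h\circ g)J_g$ almost everywhere on the domain of $g$. Hence $u\le(u\circ g)J_g$. Applying this to $g^{-1}$ gives equality, so $u\,\mathrm dP$ is a volume on $B$. □

*Proof of Proposition 2.* The argument is related to the classification of product measures by Moore [1967]. Write $x_j=e_j^*(x)$ and $q=\mathrm dP/\mathrm d\gamma$. Let $E_+$ be the set where $q>0$ and all $f(x_j)>0$, so that $P(E_+)=1$. For $v=\sum_{j\le n}v_je_j$, translation by $v$ on $E_+\cap(E_+-v)$ is a move with Jacobian

$$\frac{q(x+v)}{q(x)}\prod_{j\le n}\frac{f(x_j+v_j)}{f(x_j)}.\tag{6}$$

Let $A,B\subset E_+$ have positive probability. Draw $X\sim\gamma$, and obtain $X^{(n)}$ by replacing its first $n$ scores with independent copies $\xi_j'$. The two vectors are conditionally i.i.d. given the remaining scores. Reverse martingale convergence and Kolmogorov's zero–one law give

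$$\mathbb P(X\in A,\ X^{(n)}\in B)\to\gamma(A)\gamma(B)>0.$$

Given $X$, the difference $X^{(n)}-X$ has a Lebesgue density on the span of $e_1,\dots,e_n$. By Fubini's theorem, some translation is a nontrivial move from a subset of $A$ into $B$. This proves homogeneity.

Now take $A=B$, and shrink $B$ so that $c\le q\le2c$ on it. The sum $Z_n=\sum_{j\le n}\{\log f(\xi_j')-\log f(\xi_j)\}$ has i.i.d. nondegenerate terms, so $|Z_n|\to\infty$ in probability. Exchanging $X$ and $X^{(n)}$ changes its sign. For large $n$, the event $\{X\in B,\ X^{(n)}\in B,\ e^{Z_n}\le\eta/2\}$ therefore has positive probability. Fubini's theorem and (6) give a nontrivial translation in $B$ with Jacobian at most $\eta$.

Under the continuity assumptions, almost every $x$ in the domain of such a translation lies in the support of $\gamma$, and each factor in (6) is positive and continuous at $x$. A change of variables over a shrinking ball then gives (1). The Gaussian case of this last step appears in Dereich and Lifshits [2005, proof of Proposition 3.3]. □

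## B Proofs for Section 3

Weak convergence of indicators means convergence against all functions in $L^1(P)$. Every sequence of indicators has a weakly convergent subsequence. A sequence is blind at level $p$ exactly when all its weak limits equal the constant $p$. By a change of variables, weak convergence is preserved under composition with a move.

### B.1 General metric spaces

**Lemma 1.** *Let $P$ be volume-free, let $S_k$ be a size, and suppose that $\mathbf 1_{C_k}\to\psi$ weakly. For every integer $L\ge1$ and $\delta>0$, there are regions $C_k'$ such that $S_k(C_k')\le S_k(C_k)/L$ for large $k$ and $\liminf P(C_k')\ge\int\psi\,\mathrm dP-3\delta$.*

*Proof.* Partition $\mathcal M$ into finitely many blocks, on each of which $\psi$ varies by at most $\delta$. Consider families of nontrivial moves, labeled by $\{1,\dots,L\}$, with these properties:

- each move is in one block and has Jacobian at most $\delta/L$;
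- all ranges are disjoint;
- moves with the same label have disjoint domains.

Such a family is countable. Choose a maximal one by Zorn's lemma. The union $U$ of its ranges has $P(U)\le L\cdot\delta/L=\delta$.

For each label $l$, the domains labeled $l$ cover $\mathcal M\setminus U$ up to a null set. Otherwise Proposition 1, applied to the uncovered part of a block, would extend the family. These domains therefore have total probability at least $1-\delta$.

Retain finitely many moves and restrict them to compact domains, keeping total probability at least $1-2\delta$ for each label. The ranges are now disjoint compact sets. Let $C_{k,l}$ be the union of $g^{-1}(C_k)$ over the moves labeled $l$. The properties of a size give $\sum_lS_k(C_{k,l})\le S_k(C_k)$ for large $k$. For each $l$,

$$P(C_{k,l})\to\sum_{g\text{ labeled }l}\int_{\operatorname{dom}g}\psi\circ g\,\mathrm dP\ge\int\psi\,\mathrm dP-3\delta.$$

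Take $C_k'$ to be the $C_{k,l}$ of least size. □

*Proof of Theorem 1.* Assume (i). We first show that, for any regions $D_k$,

$$S_k(D_k)=O\{S_k^*(p)\}\quad\Longrightarrow\quad\limsup P(D_k)\le p.\tag{7}$$

If not, pass to a subsequence along which $\mathbf 1_{D_k}\to\psi$ weakly with $\int\psi\,\mathrm dP>p$. Lemma 1, with $\delta$ small and $L$ large, gives regions of probability greater than $p$ and size less than $S_k^*(p)$. This is impossible.

Let $C_k$ be small and let $g$ be a move. Then $S_k(C_k\cup g^{-1}C_k)\le2S_k(C_k)$. By (7),

$$P(C_k)\to p\quad\text{and}\quad P(g^{-1}C_k\setminus C_k)\to0.$$

Hence every weak limit $\psi$ of $\mathbf 1_{C_k}$ satisfies $\psi\circ g\le\psi$ almost everywhere on the domain of $g$. If $\psi$ were not constant, homogeneity would give a nontrivial move from a subset of $\{\psi<c\}$ into $\{\psi>c\}$ for some $c$, a contradiction. Thus $\psi=p$, which proves (ii).

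Conversely, let $\nu$ be a volume on a set $B$ of positive probability. By homogeneity and exhaustion, there are countably many moves $g_i$ with ranges in $B$ whose disjoint domains $D_i$ cover almost all of $\mathcal M$. Put

$$S(C)=\sum_i\nu\{g_i(C\cap D_i)\}.$$

This is a $\sigma$-finite measure equivalent to $P$. Every move $g$ preserves it, because each $g_j\circ g\circ g_i^{-1}$ is a move in $B$. Absolute continuity gives $S^*(p)>0$, and $\sigma$-finiteness gives a region $C$ with $P(C)\ge p$ and $S(C)<\infty$. So $S_k=S$ is a size, and the constant sequence $C_k=C$ is small. It is not blind, since an indicator cannot equal $p$. □

*Proof of Theorem 2.* An atom would give a Hausdorff density with $h\equiv1$, so $P$ has no atoms. Suppose that both $C_1\setminus C_2$ and $C_2\setminus C_1$ have positive probability. After passing to a subsequence and relabeling, we may assume that

$$N_{\varepsilon_k}(C_{2,k})\le N_k:=N_{\varepsilon_k}(C_{1,k}).$$

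Tightness and the absence of atoms give $N_k\to\infty$.

Choose a maximal family of disjoint Borel subsets of $\mathcal M\setminus C_{1,k}$, each with diameter at most $\varepsilon_k$ and $P_1$-probability at least $2/N_k$. Let $U_k$ be their union and $\delta_k=P_1(U_k)$. The family has at most $\delta_kN_k/2$ members.

Partition $C_{1,k}$ into $N_k$ Borel cells of diameter at most $\varepsilon_k$. Remove the $\lfloor\delta_kN_k\rfloor$ least probable cells, whose total probability is at most $\delta_k$, and add $U_k$. The new region has probability at least $p_1$ and covering number at most $N_k(1-\delta_k/2)+1$. Near-minimality of $N_k$ forces $\delta_k\to0$.

The sets $A_k=C_{2,k}\setminus(C_{1,k}\cup U_k)$ thus converge in $P_1$-measure to $C_2\setminus C_1$. Along a sufficiently fast subsequence, $A=\bigcap_kA_k$ has positive probability. Define

$$h(t)=\sup\{P_1(A\cap D):D\text{ Borel},\ \operatorname{diam}D\le t\}.$$

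Maximality gives $h(\varepsilon_k)\le2/N_k$. Since $N_{\varepsilon_k}(A)\le N_k$, we obtain $\mathcal H^h(A)\le2$. On the other hand, any countable cover $(D_i)$ of a Borel set $B\subset A$ satisfies $P_1(B)\le\sum_ih(\operatorname{diam}D_i)$. Hence $P_1(B)\le\mathcal H^h(B)$. So $P$ has a Hausdorff density on $A$, a contradiction. □

### B.2 Gaussian measures

Let $\mathbb B$ and $\mathbb B_H$ be the closed unit balls of $E$ and $H$. The latter is compact in $E$, and $\gamma(H)=0$. Let $\Phi$ be the standard normal distribution function, and let $X,Y$ be independent with law $\gamma$. We use the following standard facts [Bogachev, 1998].

**(G1)** For Borel $A$, $t\ge0$ and $v\in H$,

$$\gamma(A+t\mathbb B_H)\ge\Phi\{\Phi^{-1}(\gamma(A))+t\},\qquad\gamma(A+v)\ge\Phi\{\Phi^{-1}(\gamma(A))-|v|_H\}.$$

**(G2)** For every orthonormal basis $(e_i)$ of $H$, $X=\sum_i\xi_i(X)e_i$ almost surely, with i.i.d. standard normal coefficients. The $\xi_i$ can be taken linear on a Borel subspace $E_0\supset H$ of full measure, with $\xi_i(v)=\langle v,e_i\rangle_H$ on $H$.

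**(G3)** Every $b\in L^2(\gamma;H)$ has an orthogonal Wiener chaos expansion $b=\sum_{j\ge0}b_j$. Here $b_1=\sum_i\xi_iAe_i$ for a Hilbert–Schmidt operator $A$ with $\|A\|_{\rm HS}^2\le\mathbb E|b(X)|_H^2$. For $0\le\rho<1$,

$$T_\rho b(x):=\mathbb E\,b\big(\rho x+\sqrt{1-\rho^2}\,Y\big)=\sum_j\rho^jb_j(x)\quad\text{in }L^2(\gamma;H).$$

By compactness, $\{I_r\le t\}=r\mathbb B+t\mathbb B_H$. These sets decrease to the null set $t\mathbb B_H$ as $r\downarrow0$, so $\lambda(r)\to\infty$. The function $I_r$ is finite and 1-Lipschitz along $H$, so (G1) gives

$$\gamma\{|I_r-\lambda(r)|>t\}\le2\Phi(-t).\tag{8}$$

The next lemma isolates the first chaos by combining the operators $T_\rho$. This device comes from Pisier's estimates of K-convexity constants [Pisier, 1989].

**Lemma 2.** *Assume (3), fix $\delta\in(0,1)$, and put $w=\lambda(4\varepsilon)/8$. There is a constant $C_\delta$ such that, for all small $\varepsilon$, there are an orthonormal basis of $H$, an integer $1\le n\le C_\delta w^2$, and a Borel set $T\subset E_0$ with $\gamma(T)\ge1-\delta$, having the following property. For each nonempty $D\subset T$ of diameter at most $\varepsilon$, some unit vector $u_D\in\mathbb R^n$ satisfies*

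$$\langle(\xi_1(x),\dots,\xi_n(x)),u_D\rangle\ge w\quad\text{for all }x\in D.$$

*Proof.* Define the continuous seminorm

$$\|x\|_*=\inf_{v\in H}\{\|x-v\|/\varepsilon+|v|_H/w\}.$$

If $\|x\|_*\le3$, then $I_{4\varepsilon}(x)\le4w=\lambda(4\varepsilon)/2$. By (8),

$$\gamma\{\|x\|_*\le3\}\to0\quad\text{as }\varepsilon\downarrow0.\tag{9}$$

*Step 1: a linear approximation.* Put $\kappa=\log_2K$ and fix an integer $k\ge2\kappa+1$. Solving a Vandermonde system gives $c_0,\dots,c_k$ with

$$\sum_{i=0}^kc_i(i/k)^j=\mathbf 1_{\{j=1\}},\qquad0\le j\le k,$$

where $0^0=1$. Put $\Gamma=\sum_i|c_i|$. Let $\rho\in(0,1)$, to be fixed below, and set $r=\rho^2\varepsilon$. Iterating (3) gives

$$\lambda(r)\le8K^3\rho^{-2\kappa}w.\tag{10}$$

Selecting from a countable dense subset of $H$, choose a Borel map $b:E\to H$ with $\|x-b(x)\|\le2r$ and $|b(x)|_H\le I_r(x)+1$. By (8), $\mathbb E|b(X)|_H^2\le4\lambda(r)^2$ for small $\varepsilon$. Define

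$$\tilde b=\rho^{-1}\sum_{i=0}^kc_iT_{i\rho/k}b.$$

Jensen's inequality gives $\|tx-T_tb(x)\|\le2r$ for almost every $x$. Since $\sum_ic_i(i/k)=1$, it follows that

$$\|X-\tilde b(X)\|\le2\Gamma r/\rho\quad\text{almost surely}.$$

By (G3), the coefficient of $b_j$ in $\tilde b$ is $\rho^{j-1}\sum_ic_i(i/k)^j$. It equals $\mathbf 1_{\{j=1\}}$ for $j\le k$, and its absolute value is at most $\Gamma\rho^k$ for $j>k$. Orthogonality gives

$$\mathbb E|\tilde b(X)-b_1(X)|_H\le2\Gamma\rho^k\lambda(r).$$

Combining these two bounds with (10),

$$\mathbb E\|X-b_1(X)\|_*\le2\Gamma(1+8K^3)\rho.\tag{11}$$

Fix $\rho$, independently of $\varepsilon$, so that the right side is at most $\delta/4$.

*Step 2: a projection.* Let $A$ be the operator in (G3), and write $\mathrm{Id}$ for the identity on $H$. The operator $(\mathrm{Id}-A)(\mathrm{Id}-A)^*$ is a self-adjoint Hilbert–Schmidt perturbation of the identity. It therefore has an orthonormal eigenbasis $(e_i)$, with eigenvalues $\sigma_i^2$, $\sigma_i\ge0$. Comparing covariances shows that $X-b_1(X)$ has the law of $\sum_i\sigma_i\xi_ie_i$.

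If $\sigma_i=|e_i-A^*e_i|_H<1/2$, then $|A^*e_i|_H>1/2$. The number $n$ of such indices thus satisfies

$$n\le4\|A\|_{\rm HS}^2\le16\lambda(r)^2\le C_\delta w^2.$$

List these indices first, and put $\Pi x=\sum_{i\le n}\xi_i(x)e_i$. Since $\sigma_i\ge1/2$ for $i>n$, the contraction principle for symmetric random series and (11) give

$$\mathbb E\|X-\Pi X\|_*\le2\,\mathbb E\Big\|\sum_i\sigma_i\xi_ie_i\Big\|_*\le\delta/2.$$

*Step 3: separation.* Let $T=\{x\in E_0:\|x\|_*>3,\ \|x-\Pi x\|_*\le1\}$. By (9) and Markov's inequality, $\gamma(T)\ge1-\delta$ for small $\varepsilon$.

Let $D\subset T$ have diameter at most $\varepsilon$. Take $x\in D$ and $z$ in the convex hull of $D$. Convexity gives $\|x-z\|_*\le1$ and $\|z-\Pi z\|_*\le1$. Since $\|x\|_*>3$, we get $\|\Pi z\|_*>1$, and hence $|\Pi z|_H>w$. In particular $n\ge1$. The closed convex hull of $\Pi D$ is therefore at distance at least $w$ from the origin in $H$. The direction of its nearest point is the required $u_D$. □

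The lower bound uses a random shift that barely changes the law on average, as in minimax testing [Ingster and Suslina, 2003].

**Lemma 3.** *Assume (3) and let $0<p<p'<1$. For some $c>0$ and all small $\varepsilon$, $N_\varepsilon(\gamma,p)\le e^{-c\lambda(\varepsilon)}N_\varepsilon(\gamma,p')$.*

*Proof.* Apply Lemma 2 with $\delta=(p'-p)/4$. Intersect a smallest region at level $p'$ with $T$. This gives at most $N=N_\varepsilon(\gamma,p')$ disjoint Borel cells $D\subset T$ of diameter at most $\varepsilon$, with total probability at least $p'-\delta$.

Let $G$ be standard normal in $\mathbb R^n$ and independent of $X$. Put

$$\beta^2=\delta/\sqrt n,\qquad V=\beta\sum_{i\le n}G_ie_i,\qquad s=\beta w/4.$$

Since $n\le C_\delta w^2$ and $w\asymp\lambda(\varepsilon)$, we have $s^2\ge c'\lambda(\varepsilon)$ for a constant $c'>0$. Consider the random region

$$C_G=\bigcup_{D:\ \langle G,u_D\rangle\ge s}(D-V).$$

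Its expected number of cells is at most $N\Phi(-s)$.

The Kullback–Leibler divergence of the law of $X+V$ from $\gamma$ is $\frac n2\{\beta^2-\log(1+\beta^2)\}\le\delta^2/4$. By Pinsker's inequality, $X+V$ lies in one of the cells with probability at least $p'-2\delta$.

Given $X+V=x$, the vector $G$ is normal with mean $\beta(\xi_i(x))_{i\le n}/(1+\beta^2)$ and covariance $(1+\beta^2)^{-1}$ times the identity. If $x\in D$, then $\langle G,u_D\rangle$ has conditional mean at least $\beta w/2=2s$ and conditional variance at most one. It falls below $s$ with conditional probability at most $\Phi(-s)$. Therefore

$$\mathbb E\,\gamma(C_G)\ge p'-2\delta-\Phi(-s).$$

By Markov's inequality, the number of cells exceeds $N\Phi(-s)/\delta$ with probability at most $\delta$. So some realization has at most $N\Phi(-s)/\delta$ cells and probability at least $p'-3\delta-\Phi(-s)$. For small $\varepsilon$ this probability is at least $p$. The bound $\Phi(-s)\le e^{-s^2/2}$ completes the proof. □

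The upper bound combines random covering with Ornstein–Uhlenbeck smoothing. Such smoothing is used for second-order coding bounds by Liu et al. [2019]. Here we also have to keep the diameter of the cells unchanged.

**Lemma 4.** *For $0<p<p'<1$ there is $C=C(p,p')$ such that $N_\varepsilon(\gamma,p')\le e^{C\{1+\lambda(\varepsilon/4)\}}N_\varepsilon(\gamma,p)$ for every $\varepsilon>0$.*

*Proof.* Put $\delta=(1-p')/3$. Choose $t\ge2$ such that $\Phi\{\Phi^{-1}(p/2)+t\}\ge1-\delta$ and $2\Phi(-t)\le\delta$. Set

$$R=\lambda(\varepsilon/4)+t,\qquad\theta=1/R,\qquad\rho=\frac{1-\theta}{1-\theta/2},\qquad\beta=\sqrt{1-\rho^2}.$$

Then $\theta\le1/2$ and $\beta^2\ge1-\rho\ge1/(2R)$.

Let $C_0$ be a smallest region at level $p$, partitioned into $N_\varepsilon(\gamma,p)$ cells $D$ of diameter at most $\varepsilon$. Put $\pi(x)=\mathbb P(\rho x+\beta Y\in C_0)$. Since $\mathbb E\pi(X)\ge p$, the set $A=\{\pi\ge p/2\}$ has probability at least $p/2$. By (G1) and (8), the set

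$$A'=(A+t\mathbb B_H)\cap\{I_{\varepsilon/4}\le R\}$$

has probability at least $1-2\delta$.

Fix $x\in A'$. Write $x=v+z$ with $|v|_H\le R$ and $\|z\|\le\varepsilon/4$, and put $x^*=x+\theta v/(1-\theta)$. Then

$$x=(1-\theta)x^*+\theta z,\qquad x^*\in A+(t+2)\mathbb B_H.$$

The shift inequality in (G1) gives

$$\pi(x^*)\ge\Phi\{\Phi^{-1}(p/2)-(t+2)\sqrt{2R}\}\ge e^{-C_1R},$$

where $C_1$ depends only on $p$ and $p'$. If $\rho x^*+\beta Y\in D$, then

$$x\in(1-\theta/2)(D-\beta Y)+(\theta\varepsilon/4)\mathbb B.\tag{12}$$

The set in (12) does not depend on $x$. Its diameter is at most $(1-\theta/2)\varepsilon+\theta\varepsilon/2=\varepsilon$.

Take $L=\lceil e^{C_1R}\log(1/\delta)\rceil$ independent copies of $Y$. Form the union of the closures of the sets (12) over all copies and all cells. Each $x\in A'$ is missed with probability at most $(1-e^{-C_1R})^L\le\delta$. Some realization therefore has $\gamma$-probability at least $1-3\delta=p'$ and covering number at most $LN_\varepsilon(\gamma,p)$. □

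*Proof of Theorem 3.* For $P=\gamma$, (4) follows from Lemmas 3 and 4 and from (3). To transfer it to $P\ll\gamma$, it suffices to show that for each level $p$, each small $\delta>0$ and all small $\varepsilon$,

$$N_\varepsilon(\gamma,p-\delta)\le N_\varepsilon(P,p)\le N_\varepsilon(\gamma,p+\delta).\tag{13}$$

By Theorem 1 and Proposition 2, smallest $\gamma$-regions at level $p+\delta$ are blind. Their $P$-probability tends to $p+\delta$, which proves the right inequality.

For the left inequality, put $P'=(1-\delta)P+\delta\gamma$. Then $N_\varepsilon(P',(1-\delta)p)\le N_\varepsilon(P,p)$. Smallest $P'$-regions at level $(1-\delta)p$ are blind, and $\gamma\ll P'$. Their $\gamma$-probability thus tends to $(1-\delta)p>p-\delta$. This proves (13) and hence (4).

(a) By (4), any regions that satisfy the size bound in (a) have upper limiting probability at most $p$. The size bound survives a doubling of the covering number. We can therefore repeat the paragraph following (7) that treats $C_k\cup g^{-1}C_k$.

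(b) Intersect $A$ with a smallest region at level $p'=p+1-P(A)$, and apply (4).

(c) By (G1) and the inequality $\Phi^{-1}(u)\ge-\sqrt{2\log(1/u)}$, we have $\lambda(\varepsilon)\le\sqrt{2\varphi(\varepsilon)}$. For the reverse bound we use two published inequalities. By Anderson's inequality, every ball of radius $r$ has probability at most $e^{-\varphi(r)}$. By Kuelbs and Li [1993], $t\mathbb B_H$ can be covered by at most $\exp\{t^2/2+\varphi(r)\}$ balls of radius $2r$.

Apply the covering bound with $t=L\lambda(\varepsilon)$ and $r=L\varepsilon$, and rescale by $1/L$. This gives

$$\tfrac12\le\gamma\{\varepsilon\mathbb B+\lambda(\varepsilon)\mathbb B_H\}\le\exp\{L^2\lambda(\varepsilon)^2/2+\varphi(L\varepsilon)-\varphi(3\varepsilon)\}.$$

For a large constant $L$, $\varphi(L\varepsilon)\le\varphi(3\varepsilon)/2$ for all small $\varepsilon$. Hence $\lambda(\varepsilon)^2\asymp\varepsilon^{-a}$, and (3) follows.

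Anderson's inequality also gives $\log N_\varepsilon(\gamma,p)\ge\varphi(\varepsilon)+\log p$. By (8), the set $(\varepsilon/6)\mathbb B+2\lambda(\varepsilon/6)\mathbb B_H$ has probability tending to one. The covering bound covers it by $\exp\{O(\varepsilon^{-a})\}$ balls of radius $\varepsilon/2$. Together with (13), this gives $\log N_\varepsilon(P,p)\asymp\varepsilon^{-a}$. □

## C Proofs for Section 4

Suppose first that $\tau=\tau_m\to\infty$. For a nondecreasing function $F$, define

$$\Lambda_m[F]=\int_0^1\exp\Big\{-\frac\tau m\lfloor mF(t)\rfloor\Big\}\,\mathrm dt,\qquad\Lambda_m(x,s)=\Lambda_m[e^sF_x].$$

**Lemma 5.** *Let $F,G$ be positive and nondecreasing on $(0,1]$, with $F(0+)=0$ and $\liminf_{t\downarrow0}G(t)/F(t)>1$. For every $c>0$, $\Lambda_m[F]-\Lambda_m[G]\ge e^{-c\tau}$ for all large $m$.*

*Proof.* Choose $t_0\in(0,1)$ and $\kappa>1$ with $G\ge\kappa F$ on $(0,t_0]$. Then choose $t_1<t_0$ with $F(t_1)<\min\{c,G(t_0)\}$. The difference of the integrands is nonnegative on $(0,t_0]$. On $[t_1/2,t_1]$ it is, for large $m$, at least

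$$e^{-\tau F(t)}-e^{-\tau\{\kappa F(t)-1/m\}}\ge\tfrac12e^{-\tau F(t_1)}.$$

On $[t_0,1]$ it is at least $-e^{-\tau\{G(t_0)-1/m\}}$. The integral is thus at least $(t_1/4)e^{-\tau F(t_1)}-e^{-\tau\{G(t_0)-1/m\}}$, which eventually exceeds $e^{-c\tau}$. □

*Proof of Theorem 4.* A volume-free law has no atoms. Hence, for almost every $x$, $F_x$ is positive on $(0,1]$ and $F_x(0+)=0$.

*Step 1: deterministic regions.* Let $q_m$ be any deterministic sequence, and put $B_{m,s}=\{x:\Lambda_m(x,s)\le q_m\}$. These sets increase with $s$. From any subsequence, extract a further one along which $\mathbf 1_{B_{m,s}}\to\psi_s$ weakly for all rational $s$. We may take $\psi_s$ nondecreasing in $s$.

Let $g$ be a regular move and let $s,s'$ be rational. By (1) and Lemma 5, $\Lambda_m(gx,s')<\Lambda_m(x,s)$ eventually for almost every $x$ with $s'+\log J_g(x)>s$. The reverse inequality holds eventually when $s'+\log J_g(x)<s$. Taking weak limits gives, almost everywhere,

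$$\psi_{s'}\circ g\ge\psi_s\ \text{ on }\{s'+\log J_g>s\},\qquad\psi_{s'}\circ g\le\psi_s\ \text{ on }\{s'+\log J_g<s\}.\tag{14}$$

The limits of $\psi_s$ as $s\to\pm\infty$ are therefore invariant under regular moves. By homogeneity they are constants $c_-\le c_+$.

Suppose that $c_-<c_+$. Then $a(x)=\inf\{s:\psi_s(x)>(c_-+c_+)/2\}$ is finite almost everywhere, and (14) gives $a(gx)=a(x)-\log J_g(x)$. On a set $\{|a|\le L\}$ of positive probability, every regular move then has $J_g\ge e^{-2L}$. This contradicts the assumption on $P$.

All the $\psi_s$ therefore equal one constant. Since the subsequence was arbitrary, we conclude that

$$P(B_{m,L}\setminus B_{m,-L})\to0\ \text{ for every }L>0,\tag{15}$$

and that every weak limit of $\mathbf 1_{B_{m,0}}$ is constant.

*Step 2: sampling error.* By Fubini's theorem,

$$\hat D(x):=\tau\hat J_\tau(x)=\int_0^\infty\{e^{-\tau\hat F_x(t)}-e^{-\tau}\}\,\mathrm dt.$$

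Fix a typical $x$, and represent the ordered distances from $x$ as $F_x^{-1}(U_{(i)})$, with uniform order statistics $U_{(i)}$. Let $\Omega_L$ be the event that $e^{-L}i/m\le U_{(i)}\le e^Li/m$ for all $i\le m$. Writing $U_{(i)}$ as a ratio of sums of independent exponentials, the strong law gives $\inf_m\mathbb P(\Omega_L)\to1$ as $L\to\infty$. On $\Omega_L$,

$$\lfloor me^{-L}F_x(t)\rfloor\le m\hat F_x(t)\le\lfloor me^LF_x(t)\rfloor\quad\text{for all }t.$$

For $t\ge1$, the integrand of $\hat D(x)$ is at most $\tau e^{-\tau\hat F_x(1)}\{1-\hat F_x(t)\}$. Its integral over $[1,\infty)$ is thus at most $\tau e^{-\tau\hat F_x(1)}m^{-1}\sum_id(x,X_i)$. By the law of large numbers, this is at most $e^{-\tau F_x(1)/2}$ with probability tending to one. Consequently, with probability at least $\mathbb P(\Omega_L)-o(1)$,

$$\Lambda_m(x,L)-e^{-\tau}\le\hat D(x)\le\Lambda_m(x,-L)+e^{-\tau F_x(1)/2}.$$

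Lemma 5 absorbs both exponential terms, so for large $m$ this implies

$$\Lambda_m(x,L+1)\le\hat D(x)\le\Lambda_m(x,-L-1).$$

Integrate over $x$, apply (15), and let $L\to\infty$. For every deterministic sequence $q_m$, we obtain

$$\mathbb E\,P\big(\{\hat D\le q_m\}\triangle B_{m,0}\big)\to0.\tag{16}$$

*Step 3: calibration.* By Lemma 5, $\Lambda_m(x,0)<\Lambda_m(x,-1)$ eventually for almost every $x$. Since (15) holds for every sequence $q_m$, the largest atom of the law of $\Lambda_m(X,0)$ tends to zero. For each $u\in(0,1)$, we can therefore choose $q_m(u)$ with $P\{\Lambda_m(\cdot,0)\le q_m(u)\}\to u$.

By Step 1 these sets are blind at level $u$. By (16),

$$Q\{\hat D\le q_m(u)\}\xrightarrow{\mathbb P}u\quad\text{for every }Q\ll P.$$

Taking $Q=P$ and conditioning on the training sample, the fraction of calibration points with $\hat D\le q_m(u)$ also tends to $u$ in probability. For small $\delta>0$, it follows that with probability tending to one,

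$$\{\hat D\le q_m(1-\alpha-\delta)\}\subset\hat C_\alpha\subset\{\hat D\le q_m(1-\alpha+\delta)\}.$$

Letting $\delta\downarrow0$ proves (5).

*Step 4: the converse.* Suppose that $\tau_m\le\bar\tau$ along a subsequence, and put $\bar d(x)=m^{-1}\sum_id(x,X_i)$. Then

$$e^{-\bar\tau}\bar d(x)\le\hat J_\tau(x)\le\bar d(x),\qquad|\bar d(x)-d(x,x_0)|\le\bar d(x_0)=O_{\mathbb P}(1).$$

The calibration threshold is thus $O_{\mathbb P}(1)$. So, for some fixed $R$, $\hat C_\alpha$ lies in the ball of radius $R$ about $x_0$ with probability at least $1/2$, for all large $m$ in the subsequence. If $P$ has unbounded support, let $Q$ be $P$ conditioned on the complement of this ball. Then $Q\ll P$ and $Q(\hat C_\alpha)=0$ with probability at least $1/2$, so (5) fails. □
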